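# The Statistical Price of MMD Regularization in Unbalanced Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately MMD-regularized unbalanced optimal transport (MMD-UOT) can be estimated from $m$ samples, as a function of the weight $\lambda$ of its marginal penalties. Manupriya et al. (2024) proved the rate $O(\lambda/\sqrt m)$. We show that, in every fixed dimension and for smooth kernels such as the Gaussian, this improves to $O(\sqrt{\lambda/m})$, and that no estimator achieves a smaller power of $\lambda$. For the Gaussian kernel and Euclidean cost in dimension $d\ge2$, we find the minimax risk up to constant factors, jointly in $m$ and $\lambda$. Its maximum over $\lambda$ has order $\log\log m/\log m$. Accuracy $\epsilon$ can therefore require $\exp(\Theta(\epsilon^{-1}\log\epsilon^{-1}))$ samples, although polynomially many suffice for the unregularized Wasserstein distance. The cause is a sensitivity to outliers of mass about $1/\lambda$, which we exhibit explicitly. We also treat powers of MMD and quantify the benefit of a lower bound on the densities.

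## 1 Introduction

Optimal transport (OT) compares measures through the geometry of their supports, but its estimation rate deteriorates with the dimension. Regularization is the usual remedy. Manupriya et al. (2024) replace the two marginal constraints by Maximum Mean Discrepancy (MMD) penalties of weight $\lambda$. The resulting quantity, MMD-UOT, tends to the Wasserstein distance as $\lambda\to\infty$, and its empirical version has error $O(\lambda/\sqrt m)$.

Recovering the transport geometry requires large $\lambda$, so the dependence on $\lambda$ matters. It raises three questions:

- Can the factor $\lambda$ be reduced, possibly by a different estimator?
- Is MMD-UOT always at least as easy to estimate as the Wasserstein distance?
- Which measures make estimation difficult?

We first show that, in fixed dimension, $\lambda$ can be replaced by $\sqrt\lambda$ and by no smaller power (Theorem 4.1). For squared-MMD penalties, which are used in computations, the factor is $\lambda^{1/4}$. We then determine the exact order of the risk for the Gaussian kernel (Theorem 4.2). It shows that MMD regularization can make estimation exponentially harder (Corollary 4.3). Table 1 compares this with entropic regularization.

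Our contributions are:

- The optimal exponent of $\lambda$, for every cost $|x-y|^p$ and every power $q\ge1$ of MMD, with or without a lower bound on the densities.
- Upper and lower bounds that match up to constants for the Gaussian kernel and Euclidean cost when $d\ge2$.
- An example in which outliers of mass below $1/\lambda$ change MMD-UOT by a constant fraction of its largest possible distance from OT.

All proofs are in Appendices A and B.

**Table 1:** Estimation rates for the Euclidean cost and fixed $d\ge3$. The first two rows omit logarithms. The last uses the Gaussian kernel, $\Delta=\log\log\lambda/\log\lambda$, and the minimax risk $R_W(m)$ of unregularized OT.

| Quantity | Rate | Worst case over the regularization |
|---|---|---|
| OT | $m^{-1/d}$ | not applicable |
| Entropic OT, weight $\varepsilon\le1$ (Leung et al., 2026) | $\min\{m^{-1/d},\varepsilon^{1-d/2}m^{-1/2}\}$ | $m^{-1/d}$ |
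| MMD-UOT (Manupriya et al., 2024) | at most $\lambda/\sqrt m$ | no decay guaranteed by this bound |
| MMD-UOT (this work) | $\min\{\sqrt{\lambda\Delta/m},\ \Delta+R_W(m)\}$ | $\log\log m/\log m$ |

## 2 Preliminaries

**Notations.** Let $\mathcal X=[-1,1]^d$, with uniform probability measure $\rho$. Let $\mathcal P$ be the set of probability measures on $\mathcal X$, and let $\mathcal P_\beta=\{s\in\mathcal P:s\ge\beta\rho\}$. The cost is $c(x,y)=|x-y|^p$ with $p>0$. We write $D=\max c$, $W$ for the unregularized transport cost, and $\operatorname{osc}f=\max f-\min f$.

Constants $C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d$, $p$, the kernel, and the exponents $q,\eta$ below. They never depend on $m$, $\lambda$ or $\beta$.

**Kernels.** Throughout, $k(x,y)=\int e^{i\omega\cdot(x-y)}\,d\Psi(\omega)$. Here $\Psi$ is a symmetric probability measure with finite moments of all orders, whose support has nonempty interior. Examples are the Gaussian kernel $e^{-|x-y|^2/(2\sigma^2)}$ and the inverse multiquadric $(1+|x-y|^2/\sigma^2)^{-1/2}$. The RKHS is $\mathcal H_k$, and $\mathrm{MMD}(s,t)=\sup_{\|f\|_k\le1}\int f\,d(s-t)$.

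**MMD-UOT.** For $q\ge1$, $\lambda\ge1$ and $s,t\in\mathcal P$, let

$$
\mathcal U_\lambda(s,t)=\inf_{\pi\ge0}\ \int c\,d\pi+\lambda\,\mathrm{MMD}^q(\pi_1,s)+\lambda\,\mathrm{MMD}^q(\pi_2,t),
$$

where $\pi$ is a finite measure on $\mathcal X\times\mathcal X$ with marginals $\pi_1,\pi_2$. The main formulation of Manupriya et al. is $q=1$. Clearly $0\le\mathcal U_\lambda\le W\le D$. We put $\Lambda=\lambda^{1/q}$.

**Minimax risk.** We observe $m$ independent samples from each of $s$ and $t$, with empirical measures $\hat s,\hat t$. Define

$$
R(m,\lambda,\beta)=\inf_{\hat T}\ \sup_{s,t\in\mathcal P_\beta}\mathbb E\,|\hat T-\mathcal U_\lambda(s,t)|,\qquad R(m,\lambda)=R(m,\lambda,0).
$$

The *plug-in estimator* is $\mathcal U_\lambda(\hat s,\hat t)$. Let $R_W(m)$ be the minimax risk for $W$ over $\mathcal P$. For $p=1$, Fournier and Guillin (2015) bound $\mathbb E\,W(\hat s,s)$ by a constant times $m^{-1/2}$, $m^{-1/2}\log(1+m)$ or $m^{-1/d}$, for $d=1$, $d=2$ or $d\ge3$ respectively. In all three cases,

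$$
R_W(m)\le\sup_{s,t\in\mathcal P}\mathbb E\big[W(\hat s,s)+W(\hat t,t)\big]\lesssim m^{-1/(d+1)}.\tag{1}
$$

## 3 Related Work

Nath and Jawanpuria (2020) used MMD to relax the marginals of a transport problem. The closest results to ours are Corollary 4.6 and Lemma B4 of Manupriya et al. (2024), which give $O(\lambda/\sqrt m)$ for the plug-in estimator. Their constants are independent of the dimension, whereas we fix the dimension and optimize the dependence on $\lambda$. For MMD itself, the rate $m^{-1/2}$ is minimax (Tolstikhin et al., 2016). We know of no published minimax lower bound for MMD-UOT.

For entropic OT, Genevay et al. (2019) obtained parametric rates at fixed regularization. Leung et al. (2026) found the joint minimax rate in Table 1, which is never worse than $m^{-1/d}$. Séjourné et al. (2019) and Andrade et al. (2026) give sample bounds for entropic unbalanced OT with $\phi$-divergence penalties. These results do not cover MMD penalties.

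Three of our tools have established origins. Lemma 4.5 is a chaining form of the relative deviation principle behind optimistic rates in learning theory (Srebro et al., 2010). Lemma 4.6 is Le Cam's two-point method, in the Hellinger modulus form of Donoho and Liu (1991). Discrete measures with matching moments were used to separate MMD from Wasserstein distances by Vayer and Gribonval (2023). Our constructions show that MMD-UOT can distinguish such measures, and that a very small contamination removes this ability.

## 4 Minimax Rates for MMD-UOT

We begin with the exponent of $\lambda$.

**Theorem 4.1 (Optimal exponent).** *Let $d\ge1$, $p>0$, $q\ge1$ and $\eta>0$. For $m\ge1$, $\lambda\ge1$ and $0\le\beta\le1/2$, put $M=\min\{\Lambda,1/\beta\}$. Then*

$$
\Lambda^{-\eta}\min\Big\{1,\sqrt{M/m}\Big\}\ \lesssim\ R(m,\lambda,\beta)\ \lesssim\ \min\Big\{1,\ \sqrt{\Lambda/m},\ \Lambda^{\eta}\sqrt{M/m}\Big\}.
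$$

*The plug-in estimator has risk $\lesssim\sqrt{\Lambda/m}$ over all of $\mathcal P$.*

The proof is in Appendix B.3. For example, take $q=1$ and $\lambda=m^\theta$ with $\theta\ge0$. The risk over $\mathcal P$ is then $m^{-(1-\theta)_+/2+o(1)}$. Polynomial rates are possible exactly when $\theta<1$, while the earlier bound gave them for $\theta<1/2$. A fixed lower bound on the densities restores $m^{-1/2+o(1)}$ for every $\theta$.

Our main result removes the factor $\Lambda^{-\eta}$ for the Gaussian kernel. For $\lambda\ge16$, define

$$
\Delta=\frac{\log\log\lambda}{\log\lambda},\qquad m_*=(\lambda/\Delta)^{1/q}.
$$

**Theorem 4.2 (Exact rate).** *Let $k$ be Gaussian, $d\ge2$, $p=1$ and $q\ge1$. For all $m\ge1$ and $\lambda\ge16$,*

$$
R(m,\lambda)\ \asymp\ \min\Big\{\Delta\sqrt{m_*/m},\ \ \Delta+R_W(m)\Big\}.
$$

*For $m\ge\Delta^{-(d+1)}$, this has order $\Delta\min\{1,\sqrt{m_*/m}\}$, and the plug-in estimator attains it.*

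The proof is in Appendix B.5. The risk thus has a long plateau. Accuracy of order $\Delta$ is reached with a number of samples polylogarithmic in $\lambda$, simply by estimating $W$. Further samples improve the risk by at most a constant factor until $m$ reaches $m_*$.

**Corollary 4.3 (Regularization can be harder than OT).** *In the setting of Theorem 4.2, for large $m$,*

$$
\sup_{\lambda\ge1}R(m,\lambda)\asymp\frac{\log\log m}{\log m}.
$$

*Hence $\exp(\Theta(\epsilon^{-1}\log\epsilon^{-1}))$ samples are necessary and sufficient for risk $\epsilon$ at every $\lambda\ge1$. In the setting of Theorem 4.1, including $d=1$, we have $\sup_{\lambda\ge1} R(m,\lambda)\gtrsim m^{-\eta}$ for every $\eta>0$.*

The proof is in Appendix B.6.

**Remark 4.4.** Corollary 4.2 of Manupriya et al. (2024) asserts that $\mathcal U_\lambda$ is a metric when $p=q=1$. Since $\mathcal U_\lambda\le W$, the triangle inequality would bound the plug-in risk by (1), uniformly in $\lambda$. Theorem 4.1 with $m=\lfloor\lambda\rfloor$ rules this out for all large $\lambda$. The published argument replaces a dual potential by a $c$-transform, which need not lie in the RKHS ball. We do not use that corollary. Their bound $O(\lambda/\sqrt m)$ remains valid, because the objective is $\lambda$-Lipschitz in each measure with respect to MMD.

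### 4.1 Finite-Sample Upper Bounds

An optimal dual potential $f$ can have size of order $\Lambda$. However, it lies below a function $h$ of bounded oscillation, and $h-f$ has bounded mean. Its variance is therefore $O(\Lambda)$, far below the worst case $\Lambda^2$. The next lemma, proved in Appendix B.1, makes this uniform without a logarithmic loss.

**Lemma 4.5 (Localized deviations).** *Let $0<\eta<1$, $L\ge1$, $D\le B\le2L+D$ and $\gamma>0$. Put $V=B^{1-\eta}L^\eta/m$. For each $s\in\mathcal P$ there is a random variable $Y$ with*

$$
\mathbb EY\lesssim\sqrt{L^\eta/m}+\sqrt{\gamma V}+V
$$

*such that $|\int f\,d(\hat s-s)|\le Y$ whenever $\|f\|_k\le L$ and some continuous $h$ satisfies*

$$
\operatorname{osc}h\le D,\qquad0\le h-f\le B,\qquad\min\Big\{\int(h-f)\,ds,\ \int(h-f)\,d\hat s\Big\}\le\gamma.
$$

### 4.2 Hard Instances

Our lower bounds come from contamination, through the following lemma (Appendix B.2).

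**Lemma 4.6 (Contamination).** *Let $s,t,\tilde s,\tilde t\in\mathcal P_\beta$ and $0<\varepsilon\le1$. If $\tilde s\ge(1-\varepsilon)s$ and $\tilde t\ge(1-\varepsilon)t$, then*

$$
R(m,\lambda,\beta)\ge\frac{|\mathcal U_\lambda(s,t)-\mathcal U_\lambda(\tilde s,\tilde t)|}{4+20\sqrt{m\varepsilon}}.
$$

**Proposition 4.7 (Sensitivity to outliers).** *In the setting of Theorem 4.2:*

*(a) $0\le W(s,t)-\mathcal U_\lambda(s,t)\lesssim\Delta$ for all $s,t\in\mathcal P$.*

*(b) For all large $\lambda$, there are $s,\tilde s,t\in\mathcal P$ with*

$$
\tilde s\ge(1-C/m_*)\,s\qquad\text{and}\qquad\mathcal U_\lambda(s,t)-\mathcal U_\lambda(\tilde s,t)\gtrsim\Delta.
$$

The same contamination changes $W$ by only $O(1/m_*)$. By (a), the effect in (b) therefore has the largest possible order.

The proof is in Appendix B.4, and the idea is as follows. Let $T_j$ be the Chebyshev polynomials. Choose $n$ so that the RKHS ball of radius $\Lambda$ resolves degrees up to about $3n$. It cannot detect the density perturbation $T_{4n}$ on a straight segment. Now bend the segment into the curve $x_2=\zeta T_n(x_1)$, with $\zeta\approx\Lambda^{-1/4}$. On this curve,

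$$
T_{4n}(x_1)=T_4(x_2/\zeta),
$$

so a quartic of norm about $\Lambda$ detects the perturbation. The corresponding potential is about $-\Lambda$ far from the curve, and a few outliers make it useless.

## 5 Conclusion

In fixed dimension, the factor $\lambda$ in the sample bound for MMD-UOT improves to $\sqrt\lambda$ and to no smaller power. The obstruction is sensitivity to rare outliers, which can make MMD-UOT exponentially harder to estimate than OT. For non-Gaussian kernels, for $p\ne1$, for $\beta>0$ and for $d=1$, our bounds leave a factor $\lambda^{o(1)}$ undetermined. Our upper bounds allow plans with unrestricted support, and we make no claim about their computational cost.

## A Preliminaries

### A.1 Kernels and Polynomials

The elements of $\mathcal H_k$ are the real functions $f(x)=\int e^{i\omega\cdot x}\phi(\omega)\,d\Psi(\omega)$, and $\|f\|_k$ is the least possible $\|\phi\|_{L^2(\Psi)}$. We use four facts.

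**(K1)** By Cauchy–Schwarz, $\|\partial^\alpha f\|_\infty\le\|f\|_k(\int\omega^{2\alpha}d\Psi)^{1/2}$. For the Gaussian kernel, the last factor is at most $(\sqrt2/\sigma)^{|\alpha|}\sqrt{\alpha!}$.

**(K2)** For every $\eta>0$ and $\tau>0$, the unit ball of $\mathcal H_k$ has a sup-norm $\tau$-net of log-cardinality $\lesssim\tau^{-\eta}$. Indeed, the ball is bounded in every $C^N(\mathcal X)$ by (K1), and balls of $C^N(\mathcal X)$ have entropy $O(\tau^{-d/N})$ (Kolmogorov and Tikhomirov, 1959).

**(K3)** For every $N\ge1$, $\theta>0$ and multi-index $\alpha$, some $E_\alpha\in\mathcal H_k$ satisfies $|E_\alpha(x)-x^\alpha|\le\theta|x|^N$ on $\mathcal X$.

To see this, let $T$ be a continuous functional on $C^N(\mathcal X)$ that vanishes on $\mathcal H_k$. The entire function $\omega\mapsto T(e^{i\omega\cdot x})$ vanishes on the support of $\Psi$, hence everywhere. So $T$ kills all polynomials, and $T=0$. Thus $\mathcal H_k$ is dense in $C^N(\mathcal X)$.

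In particular, the linear map sending $f\in\mathcal H_k$ to its derivatives of order below $N$ at $0$ is onto. Approximate $x^\alpha$ in $C^N$, and correct these derivatives using a fixed linear right inverse. The correction tends to zero with the approximation error, so Taylor's theorem gives (K3).

**(K4)** For the Gaussian kernel, put $w(x)=e^{-|x|^2/(2\sigma^2)}$. The functions $wx^\alpha/(\sigma^{|\alpha|}\sqrt{\alpha!})$ are orthonormal in $\mathcal H_k$ (Steinwart et al., 2006). If $P$ has degree at most $n\ge1$ in each variable, its Chebyshev expansion shows that the absolute values of its monomial coefficients sum to at most $C^n\|P\|_\infty$. Consequently, if its degree in $x_i$ is at most $n_i\le n$, then

$$
\|wP\|_k\le C^n\sqrt{n_1!\cdots n_d!}\ \|P\|_\infty.
$$

### A.2 Duality

Let $\Phi(r)=\sup_{u\ge0}(ru-\lambda u^q)$. Call $(f,g)\in\mathcal H_k^2$ *feasible* if $f(x)+g(y)\le c(x,y)$ for all $x,y$. Then

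$$
\mathcal U_\lambda(s,t)=\max_{(f,g)\text{ feasible}}\mathcal J_{s,t}(f,g),\qquad
\mathcal J_{s,t}(f,g)=\int f\,ds+\int g\,dt-\Phi(\|f\|_k)-\Phi(\|g\|_k).\tag{2}
$$

For $q=1$, this is Theorem 4.1 of Manupriya et al. (2024). For all $q\ge1$, it follows from the Fenchel–Rockafellar theorem (Brezis, 2011, Theorem 1.12): if $F$ is proper and convex, and $G$ is finite, convex and continuous, then $\inf(F+G)=\max_z[-F^*(z)-G^*(-z)]$.

We apply the theorem on $\mathcal H_k^2$. Let $F$ be the infimum of $\int c\,d\pi$ over plans whose marginals have prescribed kernel mean embeddings, and let $G$ be the sum of the penalties. Then $F^*$ is $0$ on feasible pairs and $+\infty$ elsewhere, and $-G^*(-f,-g)=\mathcal J_{s,t}(f,g)$.

For $a>0$, put $u_a=(a/\lambda)^{1/q}$ and $L_a=a/u_a$. Thus $L_1=\Lambda$ and $L_\Delta=\Delta m_*$. We have

$$
\Phi(r)\ge a(r/L_a-1)\quad(r\ge0),\qquad\Phi(r)\le ar/L_a\quad(0\le r\le L_a).\tag{3}
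$$

The first inequality takes $u=u_a$. The second holds because $\lambda u^q\ge L_au$ for $u\ge u_a$.

For a feasible pair, set $h(x)=\min_y[c(x,y)-g(y)]$. Then $f\le h\le-g$ and $\operatorname{osc}h\le D$. Since $\int h\,ds+\int g\,dt\le W(s,t)$, every feasible pair with finite objective satisfies

$$
\int(h-f)\,ds+\Phi(\|f\|_k)+\Phi(\|g\|_k)\le W(s,t)-\mathcal J_{s,t}(f,g).\tag{4}
$$

All three terms on the left are nonnegative. The symmetric statements hold for $g$.

## B Proofs

### B.1 Proof of Lemma 4.5

For $A\in\{D,B\}$, define

$$
\mathcal V_A=\big\{\min\{(b-f)_+,A\}:b\in\mathbb R,\ \|f\|_k\le L\big\},\qquad
\delta(v)=\Big|\big(\textstyle\int v\,d\hat s\big)^{1/2}-\big(\int v\,ds\big)^{1/2}\Big|,
$$

and $Z_A=\sup_{v\in\mathcal V_A}\delta(v)$. We first prove

$$
\mathbb EZ_A^2\lesssim A^{1-\eta}L^\eta/m.\tag{5}
$$

Consider one function $0\le v\le\tau$, with mean $\mu$ under $s$. Its variance is at most $\tau\mu$. If $\delta(v)\ge z$, then $|\int v\,d(\hat s-s)|\ge z\max\{z,\sqrt\mu\}$. Bernstein's inequality therefore gives $\mathbb P(\delta(v)\ge z)\le2e^{-3mz^2/(8\tau)}$. For $H$ such functions, a union bound and integration yield

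$$
\mathbb E\max_v\delta(v)^2\lesssim\tau\log(2H)/m.\tag{6}
$$

In $\mathcal V_A$, we may restrict $b$ to $[-L,L+A]$. By (K2), the class has nets at the scales $\tau_j=A4^{-j}$ with log-cardinality $\lesssim(L/\tau_j)^\eta$. Given $v\in\mathcal V_A$, let $\bar v_j$ be a net point within $\tau_j$, and put $v_j=(\bar v_j-2\tau_j)_+$. Then

$$
(v-3\tau_j)_+\le v_j\le(v-\tau_j)_+.
$$

Hence $v_0=0$, $v_j\uparrow v$, and $0\le v_j-v_{j-1}\le12\tau_j$. Each increment is determined by two net points. The reverse triangle inequality in $\ell^2$ gives

$$
\delta(v)^2\le\sum_{j\ge1}\delta(v_j-v_{j-1})^2.
$$

By (6), $\mathbb EZ_A^2\lesssim m^{-1}\sum_j\tau_j(L/\tau_j)^\eta$, which proves (5).

Now let $f,h$ be as in the lemma, and put $v=\max h-f\ge0$. Write $v=\min\{v,D\}+(v-D)_+$. The first part belongs to $\mathcal V_D$. The second is at most $h-f$. It therefore belongs to $\mathcal V_B$ and has mean at most $\gamma$ under $s$ or $\hat s$. Using $|x-y|=|\sqrt x-\sqrt y|(\sqrt x+\sqrt y)$, we obtain

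$$
\Big|\int f\,d(\hat s-s)\Big|\le Y:=2\sqrt D\,Z_D+2\sqrt\gamma\,Z_B+Z_B^2.
$$

The lemma follows from (5). ∎

### B.2 Proof of Lemma 4.6

Write $\tilde s=(1-\varepsilon)s+\varepsilon s'$ and $\tilde t=(1-\varepsilon)t+\varepsilon t'$, with $s',t'\in\mathcal P$. Let $J=\lceil5\sqrt{m\varepsilon}\rceil$ and $x=\arcsin(\sqrt\varepsilon)/J$. Consider the pairs with contamination weights $\sin^2(jx)$, for $j=0,\dots,J$. They lie in $\mathcal P_\beta$ by convexity.

The samples can be generated from $2m$ Bernoulli variables that indicate contamination, by a rule independent of $j$. Consecutive Bernoulli laws have Hellinger affinity $\cos x$. So consecutive sample laws have total variation distance at most

$$
\sqrt{1-\cos^{4m}x}\le\sqrt{2m}\,x\le\frac{\pi\sqrt{m\varepsilon}}{\sqrt2\,J}<\frac12.
$$

Let $G$ be the numerator in the lemma. Some two consecutive values of $\mathcal U_\lambda$ differ by at least $G/J$. Integrating over the common part of their sample laws shows that the two risks of any estimator sum to at least $G/(2J)$. Hence $R\ge G/(4J)$, and $J\le1+5\sqrt{m\varepsilon}$. ∎

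### B.3 Proof of Theorem 4.1

We may assume $\eta<1$.

**Upper bound for the plug-in estimator.** By (3) and (4), every feasible pair with $\mathcal J_{s,t}\ge0$ satisfies

$$
\|f\|_k,\|g\|_k\le L:=(D+1)\Lambda,\qquad\int(h-f)\,ds\le D.\tag{7}
$$

The same holds with $\hat s,\hat t$ in place of $s,t$. Comparing the two maxima in (2) gives

$$
|\mathcal U_\lambda(\hat s,\hat t)-\mathcal U_\lambda(s,t)|\le\max\Big(\Big|\int f\,d(\hat s-s)\Big|+\Big|\int g\,d(\hat t-t)\Big|\Big),\tag{8}
$$

where the maximum is over a population maximizer and an empirical maximizer. Apply Lemma 4.5 to both terms, with $B=2L+D$ and $\gamma=D$. The risk is $\lesssim\sqrt{\Lambda/m}+\Lambda/m$. It is also at most $D$, so it is $\lesssim\min\{1,\sqrt{\Lambda/m}\}$.

**Upper bound for $\beta>0$.** Let $(f,g)$ be a population maximizer, and put $v=\max h-f\ge0$. By (7), $\int v\,d\rho\le2D/\beta$.

Fix an integer $J\ge d/\eta$ and put $r=\Lambda^{-1/J}$. On any cube of side $r$ in $\mathcal X$, (K1) shows that $v$ is within $C\Lambda r^J=C$ of a polynomial of degree below $J$. By equivalence of norms, the sup-norm of such a polynomial on the cube is at most $C$ times its mean absolute value there. Therefore

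$$
\operatorname{osc}f\le\|v\|_\infty\le C(r^{-d}/\beta+1)\le B_0:=C'\Lambda^\eta/\beta,
$$

and likewise for $g$.

As our estimator, take the maximum of $\mathcal J_{\hat s,\hat t}$ over feasible pairs with both oscillations at most $B_0$. It lies in $[0,D]$ and is attained, by (7) and weak compactness. The population maximizer satisfies the added constraint, so (8) holds for this estimator too.

Both maximizers have $\min(h-f)\le D$, hence $h-f\le2D+B_0$. Apply Lemma 4.5 with $B=\min\{2D+B_0,\,2L+D\}$ and $\gamma=D$. Then $V\lesssim\Lambda^{2\eta}M/m$, and the risk is $\lesssim\min\{1,\sqrt V+V\}\lesssim\sqrt V$.

**A parametric lower bound.** Let $\tilde s=(\rho+\delta_0)/2$. Since $\mathcal H_k$ is dense in $C(\mathcal X)$, there are $f_0,g_0\in\mathcal H_k$ with $f_0+g_0<0$ and $\int f_0\,d\tilde s+\int g_0\,d\rho>0$. The pair $(\theta f_0,\theta g_0)$ is feasible for small $\theta>0$, because $f_0(x)+g_0(y)<0$ near the diagonal. Its penalties are $o(\theta)$.

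Thus $\mathcal U_\lambda(\tilde s,\rho)\ge\mathcal U_1(\tilde s,\rho)>0$, while $\mathcal U_\lambda(\rho,\rho)=0$. Lemma 4.6 gives

$$
R(m,\lambda,\beta)\gtrsim m^{-1/2}.\tag{9}
$$

This proves the lower bound when $M\le\Lambda^\eta$ or $M$ is bounded. We now assume that $M>\Lambda^\eta$ and that $M$ is large.

**Step 1: a pair that MMD-UOT separates.** Fix an odd $n\ge3$ with $n+2\ge(p+3/2)/\eta$. Put $N=n+1$ and $\zeta=M^{-1/(n+2)}$. With $e_1$ the first coordinate vector, define

$$
s_0=2^{1-n}\sum_{j\text{ even}}\binom nj\delta_{j\zeta e_1},\qquad t_0=2^{1-n}\sum_{j\text{ odd}}\binom nj\delta_{j\zeta e_1}.
$$

Let $s=\beta\rho+(1-\beta)s_0$ and $t=\beta\rho+(1-\beta)t_0$.

For $i=0,1$, let $A_i=\{je_1:0\le j\le n,\ j\equiv i\bmod2\}$, and let $O_i$ be its open $1/4$-neighbourhood in $\mathbb R^d$. The polynomial

$$
Q_i(u)=2-K\prod_{z\in A_i}|u-z|^2
$$

has degree $N$. For a large constant $K$, it satisfies $Q_i(u)\le-3-|u|^N$ outside $O_i$.

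In $Q_i(x/\zeta)$, replace each monomial $x^\alpha$ by $E_\alpha$ from (K3), with $\theta$ a small constant. This gives $\tilde Q_i\in\mathcal H_k$ with

$$
\|\tilde Q_i\|_k\lesssim\zeta^{-N},\qquad|\tilde Q_i(x)-Q_i(x/\zeta)|\le|x/(N\zeta)|^N.
$$

Consequently $\tilde Q_i\ge1$ on $\zeta A_i$, $\tilde Q_i\le3$ on $\zeta O_i$, and $\tilde Q_i\le-3$ elsewhere.

The sets $\zeta O_0$ and $\zeta O_1$ are at distance $\zeta/2$. So $(f,g)=\frac16(\zeta/2)^p(\tilde Q_0,\tilde Q_1)$ is feasible, and its norms are $\lesssim\zeta^{p-N}=\zeta^{p+1}M$. We have $M\le\Lambda$ and $\beta M\le1$. Hence the penalties, by (3), and the contribution of $\beta\rho$ are both $O(\zeta^{p+1})$. Therefore

$$
\mathcal U_\lambda(s,t)\ge\tfrac16(\zeta/2)^p-C\zeta^{p+1}.\tag{10}
$$

**Step 2: the contamination.** Put $r=\zeta^{1/n}$ and fix an integer $J\ge n(p+1+(n+2)/\eta)$. Since $\Lambda\le M^{1/\eta}$, we have $\Lambda r^J\le\zeta^{p+1}$. For large $M$, we also have $Jr\le1$.

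Let $\ell_0,\dots,\ell_{J-1}$ be the Lagrange basis polynomials for the nodes $0,\dots,J-1$. Set

$$
\xi=\sum_{i<J}\xi_i\delta_{ire_1},\qquad\xi_i=\int\ell_i(x_1/r)\,d(s_0-t_0).
$$

Each $\xi_i$ is a constant multiple of an $n$-th difference of $\ell_i$ with step $\zeta/r$. Thus $|\xi_i|\lesssim(\zeta/r)^n=\zeta^{n-1}$.

The measure $s_0-t_0-\xi$ annihilates polynomials of degree below $J$. It has bounded total variation and is supported on $[0,Jr]e_1$. By Taylor's theorem and (K1), its integral against any function in the unit ball of $\mathcal H_k$ is $O(r^J)$.

Since $\xi$ has total mass zero, its positive and negative parts $\xi^\pm$ have equal mass $\varepsilon\lesssim\zeta^{n-1}$. Define

$$
\tilde s=\beta\rho+(1-\beta)\frac{s_0+\xi^-}{1+\varepsilon},\qquad\tilde t=\beta\rho+(1-\beta)\frac{t_0+\xi^+}{1+\varepsilon}.
$$

These measures belong to $\mathcal P_\beta$ and dominate $(1-\varepsilon)s$ and $(1-\varepsilon)t$ respectively. The diagonal plan with marginals $\tilde s$ gives

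$$
\mathcal U_\lambda(\tilde s,\tilde t)\le\big(\Lambda\,\mathrm{MMD}(\tilde s,\tilde t)\big)^q\lesssim\zeta^{p+1}.
$$

Combining this with (10) and Lemma 4.6,

$$
R(m,\lambda,\beta)\gtrsim\zeta^p\min\{1,(m\zeta^{n-1})^{-1/2}\}\ge\zeta^{p+3/2}\min\{1,\sqrt{M/m}\}.
$$

Finally, $\zeta^{p+3/2}\ge M^{-\eta}\ge\Lambda^{-\eta}$. ∎

### B.4 Proof of Proposition 4.7

Throughout this proof, $o(1)$ refers to $\lambda\to\infty$.

**Part (a).** It suffices to treat large $\lambda$. By Kantorovich–Rubinstein duality, $W(s,t)=\int h\,d(s-t)$ for some $1$-Lipschitz $h$ with $h(0)=0$. The function $h/w$ is $C$-Lipschitz on $\mathcal X$.

Jackson's theorem on the cube (Timan, 1963) gives a polynomial $P$ of degree at most $n$ in each variable with $\|h/w-P\|_\infty\le C_0/n$. Put $f=w(P-C_0/n)$ and $g=-w(P+C_0/n)$. Then

$$
h-2C_0/n\le f\le h,\qquad-h-2C_0/n\le g\le-h,
$$

so the pair is feasible. Take $n=\lfloor\log\Lambda/(d\log\log\Lambda)\rfloor\asymp1/\Delta$. By (K4), both norms are at most $\Lambda^{1/2+o(1)}$. By (3), the penalties are at most $\Lambda^{-1/2+o(1)}=o(\Delta)$. Now (2) proves (a).

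**Part (b), Step 1: the measures.** We now set

$$
n=\Big\lfloor\frac{2\log\Lambda}{3\log\log\Lambda}\Big\rfloor,\qquad a=\frac1{5n},\qquad\kappa=\frac{e^{-1/(2\sigma^2)}}{32},\qquad\zeta=(Au_a)^{1/4},\qquad\zeta'=n^{-2}.
$$

The constant $A$ is chosen in Step 2. We have $a\asymp\Delta$, $u_a\asymp1/m_*$, $L_a=\Lambda^{1+o(1)}$ and $\zeta=\Lambda^{-1/4+o(1)}$. Both $\zeta$ and $\zeta'$ are $o(a)$. By Stirling's formula, for fixed $C>0$ and $i\ge1$,

$$
C^n=\Lambda^{o(1)},\qquad\sqrt{(in+O(1))!}=\Lambda^{i/3+o(1)}.\tag{11}
$$

Let $\nu$ be the law of $\cos\theta$, with $\theta$ uniform on $[0,\pi]$. Recall that $T_j(\cos\theta)=\cos j\theta$. Thus $T_4\circ T_n=T_{4n}$, and $T_j$ is $\nu$-orthogonal to all polynomials of lower degree. With $\Gamma_\zeta(y)=(y,\zeta T_n(y),0,\dots,0)$, define the probability measures

$$
s=(\Gamma_\zeta)_\#\big((1-T_{4n})\nu\big),\qquad s^\circ=(\Gamma_\zeta)_\#\nu,\qquad t=(\Gamma_{\zeta'})_\#\nu.
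$$

**Step 2: the value before contamination.** Put

$$
\chi(x)=w(x)(1-x_1^2)\in[0,1],\qquad h(x)=-a\chi(x)T_{4n}(x_1).
$$

Since $(1-y^2)|T_{4n}'(y)|\le4n$ on $[-1,1]$, we have $|\nabla h|\le a(C+4n)\le1$ for large $\lambda$. Projection onto the first axis moves the points of $s$ and $t$ by at most $\zeta$ and $\zeta'$. Also, $\int(1-y^2)T_{4n}^2\,d\nu=1/4$. Hence

$$
\int h\,d(s-t)\ge a\int\chi(ye_1)T_{4n}(y)^2\,d\nu(y)-\zeta-\zeta'\ge8\kappa a-o(a).\tag{12}
$$

The polynomials $P_1(z)=-T_4(z)$ and $P_2(z)=T_4(z)-\kappa z^6$ are bounded above on $\mathbb R$. Treating $|z|\le2$ and $|z|>2$ separately, we find a constant $C_1$ with $P_i(z)-P_i(\tau)\le C_1|z-\tau|$ for all $z\in\mathbb R$ and $|\tau|\le1$. With $K=C_1^2/(4\kappa)$, it follows that

$$
F_i(z,\tau):=P_i(z)-K(z-\tau)^2-\kappa\le P_i(\tau).
$$

Define

$$
f(x)=a\chi(x)F_1\big(x_2/\zeta,T_n(x_1)\big),\qquad g(x)=a\chi(x)F_2\big(x_2/\zeta',T_n(x_1)\big).
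$$

Then $f\le h$ and $g\le-h$ on $\mathcal X$, so the pair is feasible. The two arguments of $F_1$ coincide on the support of $s$, and those of $F_2$ coincide on the support of $t$. Thus

$$
f\ge h-\kappa a\ \text{ on }\operatorname{supp}s,\qquad g\ge-h-2\kappa a\ \text{ on }\operatorname{supp}t.\tag{13}
$$

We bound the norms by expanding $F_i$ and using (K4) and (11). In $f$:

- The terms without $T_n$ have total norm at most $C_2a\zeta^{-4}=C_2L_a/A$, where $C_2$ does not depend on $A$.
- The term containing $x_2T_n(x_1)$ has norm at most $\zeta^{-1}\Lambda^{1/3+o(1)}=\Lambda^{7/12+o(1)}$.
- The term containing $T_n(x_1)^2$ has norm at most $\Lambda^{2/3+o(1)}$.

In the same way, $\|g\|_k\le\Lambda^{2/3+o(1)}$, because $1/\zeta'=\Lambda^{o(1)}$.

Choose $A=2C_2/\kappa$. For large $\lambda$, we then have $\|f\|_k+\|g\|_k\le\kappa L_a$, and (3) bounds the sum of the penalties by $\kappa a$. By (2), (12) and (13),

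$$
\mathcal U_\lambda(s,t)\ge4\kappa a-o(a).\tag{14}
$$

**Step 3: the action of $s^\circ-s$ on the RKHS.** All estimates in this step are uniform over $\|\phi\|_k\le1$. Write $\phi_j(y)=\partial_2^j\phi(ye_1)$. Taylor expansion in $x_2$ and (K1) give

$$
\int\phi\,d(s^\circ-s)=\sum_{j=0}^4\frac{\zeta^j}{j!}\int\phi_j\,T_n^j\,T_{4n}\,d\nu+O(\zeta^5).
$$

For $j\le4$, the product formula for cosines gives

$$
T_n^j\,T_{4n}=2^{-j}\sum_{l=0}^j\binom jl\,T_{(4-j+2l)n}.
$$

For $1\le i\le8$, subtract from $\phi_j$ its Taylor polynomial of degree $in-1$ at $0$. Orthogonality, (K1) and (11) yield

$$
\Big|\int\phi_jT_{in}\,d\nu\Big|\le\frac{\|\phi_j^{(in)}\|_\infty}{(in)!}\le\frac{C^n}{\sqrt{(in)!}}=\Lambda^{-i/3+o(1)}.
$$

Each term with $j\le3$ is therefore bounded by

$$
\Lambda^{-j/4-(4-j)/3+o(1)}\le\Lambda^{-13/12+o(1)}=o(\zeta^4).
$$

For $j=4$, the polynomial $T_0=1$ has coefficient $1/16$, and the other summands contribute $o(\zeta^4)$. We conclude that

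$$
\int\phi\,d(s^\circ-s)=\frac{\zeta^4}{384}\int\phi_4\,d\nu+o(\zeta^4).\tag{15}
$$

**Step 4: the contamination.** For a constant $r\in(0,1/2]$, define two probability measures on the plane of the first two coordinates:

$$
\rho_+=\nu\otimes\frac{\delta_{-2r}+6\delta_0+\delta_{2r}}8,\qquad\rho_-=\nu\otimes\frac{\delta_{-r}+\delta_r}2.
$$

Their difference is a fourth central difference in $x_2$. So, uniformly over $\|\phi\|_k\le1$,

$$
\int\phi\,d(\rho_+-\rho_-)=\frac{r^4}8\int\phi_4\,d\nu+O(r^5).\tag{16}
$$

Set

$$
\varepsilon=\frac{\zeta^4}{48r^4},\qquad\tilde s=\frac{s+\varepsilon\rho_+}{1+\varepsilon},\qquad s'=\frac{s^\circ+\varepsilon\rho_-}{1+\varepsilon}.
$$

The leading terms of (15) and (16) cancel in $s'-\tilde s$. Hence $\mathrm{MMD}(s',\tilde s)\le(Cr+o(1))Au_a$, with $C$ independent of $r$. Fix $r$ small enough that this is at most $\kappa u_a$ for large $\lambda$.

We also have $W(s',t)\le\zeta+\zeta'+\varepsilon D=o(a)$. Using an optimal coupling of $s'$ and $t$ as the plan gives

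$$
\mathcal U_\lambda(\tilde s,t)\le o(a)+\lambda(\kappa u_a)^q\le\kappa a+o(a).
$$

By (14), $\mathcal U_\lambda(s,t)-\mathcal U_\lambda(\tilde s,t)\ge2\kappa a\asymp\Delta$ for large $\lambda$. Finally, $\tilde s\ge(1-\varepsilon)s$ and $\varepsilon\asymp u_a\asymp1/m_*$. ∎

### B.5 Proof of Theorem 4.2

Proposition 4.7(a) implies

$$
|R(m,\lambda)-R_W(m)|\lesssim\Delta.\tag{17}
$$

**Lower bound.** For large $\lambda$, Proposition 4.7(b) and Lemma 4.6 give

$$
R(m,\lambda)\gtrsim\Delta\min\{1,\sqrt{m_*/m}\}.
$$

For bounded $\lambda$, the same inequality follows from (9). This is the required bound when $m\ge m_*$. When $m<m_*$, it gives $R\gtrsim\Delta$, and then (17) gives $\Delta+R_W\lesssim R$.

**Upper bound.** By (17), $R\lesssim\Delta+R_W$. It remains to bound the plug-in risk. There are three cases.

Suppose first that $m\ge m_*$. Proposition 4.7(a), (3) and (4) show that every maximizer in (2) satisfies

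$$
\int(h-f)\,ds\le C\Delta,\qquad\|f\|_k,\|g\|_k\le L:=C\Delta m_*.
$$

This applies to both the population and the empirical problem. Use (8) and Lemma 4.5, with $\eta=1/2$, $B=2L+D$ and $\gamma=C\Delta$. The risk is

$$
\lesssim\frac{L^{1/4}}{\sqrt m}+\sqrt{\frac{\Delta L}m}+\frac Lm\lesssim\Delta\sqrt{\frac{m_*}m},
$$

where we used $L\gtrsim\Delta^{-2}$ and $m\ge m_*$.

Suppose next that $\Delta^{-(d+1)}\le m<m_*$. Proposition 4.7(a) and (1) bound the risk by $C(\Delta+m^{-1/(d+1)})\lesssim\Delta$. Here $\Delta\le\Delta\sqrt{m_*/m}$.

Finally, if $m<\Delta^{-(d+1)}$, then $\Delta\sqrt{m_*/m}\ge\Delta^{(d+3)/2}\sqrt{m_*}\gtrsim1$, while the risk is at most $D$.

The first two cases also prove the last assertion of the theorem. ∎

### B.6 Proof of Corollary 4.3

Take $\lambda=m^q$, so that $\Lambda=m\le m_*$. Theorem 4.1 gives $R\gtrsim m^{-\eta}$. In the Gaussian setting, Theorem 4.2 gives $R\gtrsim\Delta\asymp\log\log m/\log m$.

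For the matching upper bound, Theorem 4.1 gives $R\lesssim m^{-1/4}$ when $\Lambda\le\sqrt m$. When $\Lambda>\sqrt m$, Theorem 4.2 and (1) give $R\lesssim\Delta+m^{-1/(d+1)}\lesssim\log\log m/\log m$. Solving $\log\log m/\log m\asymp\epsilon$ gives $\log m\asymp\epsilon^{-1}\log\epsilon^{-1}$. ∎
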